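# On the Limits of Learning Popularities in Discriminative Probabilistic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) trace a non-diminishing error of contrastive learning to the use of uniform weights in place of the popularities of the data, and they propose NUCLR to learn those weights. We determine how much of this error any method can remove when the model is well specified, the embeddings lie in the unit ball, and the data domain is known only through the sample. Each data distribution has a critical temperature $\tau_c$, which is at least the model temperature $\tau$. The error can be removed uniformly over domains, and over model classes of any fixed size and dimension, if and only if $\tau=\tau_c$.

For fixed $\tau$ and worst-case classes of $M$ models with embedding dimension $d$, we find the minimax rates up to constants. At the critical temperature, under a bounded-density condition, they are $(d\log M/n)^{1/2}$ for the excess risk and $(d\log M/n)^{1/4}$ for the generalization error. Global minimizers of the NUCLR objective attain both. Below the critical temperature, we compute the worst-case limiting excess risk exactly. A NUCLR minimizer can exceed it by a factor approaching four, and one recentering step attains it.

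## 1 Introduction

Contrastive pretraining teaches two encoders to predict which item $y$ accompanies an anchor $x$. Wang et al. (2025) treat this task as discriminative probabilistic modeling (DPM). They fit a conditional density proportional to $\exp(E(x,y)/\tau)$ on a continuous domain, such as the set of natural images.

Since one cannot integrate over such a domain, they estimate the partition function from the training items, weighting each item by the inverse of its **popularity**. Their generalization bound consists of terms of order $n^{-1/2}$ and a term measuring the error in the popularities. The last term does not diminish for the global contrastive loss (GCL), which uses equal weights. They therefore approximate the popularities by a convex program. That program involves the true score, and their algorithm NUCLR substitutes the current model.

Can the error be removed when the score must also be learned? Adding a function $b(y)$ to the score and thinning the domain in proportion to $e^{-b(y)/\tau}$ leaves the data almost unchanged. However, the encoders are normalized, so they may have no room to represent $b$. We show that the amount of room is measured by one number, which governs the achievable error. For well-specified models on unknown domains, our contributions are:

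- We define a critical temperature $\tau_c\ge\tau$ from the data distribution. At $\tau=\tau_c$, minimizing the NUCLR objective over a finite class removes the error. For every distribution with $\tau<\tau_c$, there are classes on which no learner does so uniformly over domains (Theorem 1).

- We prove matching upper and lower bounds for worst-case finite classes, with constants depending only on $\tau$. Even at the critical temperature, no estimator of the popularities can guarantee a generalization error of smaller order than $n^{-1/4}$ (Theorem 2).

- We give a closed form for the worst-case non-diminishing excess risk and attain it by recentering the anchor embeddings (Theorem 3). Neither GCL nor NUCLR attains it in general (Proposition 1).

### 1.1 Related Work

**Guarantees for Contrastive Learning:** The closest work is Wang et al. (2025), which gives neither a lower bound over all learners nor a rate for learned popularities. Li et al. (2026a) prove consistency and generalization bounds for the population version of GCL (Yuan et al., 2022). Li et al. (2026b) and Stuart and Wolf (2026) study approximation of its target, the pointwise mutual information. These results use the data marginal as the reference measure, so popularities do not arise. We study the DPM risk itself.

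**Identifiability:** Inverse entropic optimal transport determines a score only up to additive terms $a(x)+b(y)$ (Dupuy and Galichon, 2014; Andrade et al., 2024). Cheng (2026) studies a rank-one popularity component in recommender scores. Zimmermann et al. (2021) identify spherical embeddings under a uniform latent marginal. We characterize when the norm constraint determines $b$, and at what statistical cost. Our criterion is a centered version of the weighted trace-norm formula for the factorization norm $\gamma_2$ (Lee et al., 2008).

**Unknown Truncation and Other Tools:** An unknown support can make a parametric family unlearnable (Daskalakis et al., 2018). Our way of hiding the domain adapts the birthday argument of Kontonis et al. (2019). Our analysis of matrix scaling follows the strong-convexity approach of Rigollet and Stromme (2022) and Andrade et al. (2024). The function $\kappa$ below is the logarithm of the ratio of Specht (1960).

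## 2 Preliminaries

**Notations:** We write $\mu$ for Lebesgue measure, $\|\cdot\|_*$ for the nuclear norm, and $(a\oplus b)(x,y)=a(x)+b(y)$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\tau$. They may be exponential in $1/\tau$. We set $\kappa(0)=0$ and
$$\kappa(s)=s\coth s-1+\log\frac{\sinh s}{s}\qquad(s>0).$$
Thus $\kappa(s)\sim s^2/2$ as $s\to0$, and $\kappa(s)\sim2s$ as $s\to\infty$.

**DPM:** A *score* of dimension $d$ is a function $E(x,y)=\langle u(x),v(y)\rangle$, where $u,v$ are Borel maps from the ambient Euclidean spaces into the unit ball of $\mathbb R^d$. Two extra coordinates can make all embeddings unit vectors.

An *instance* consists of an anchor law $P_x$, a bounded Borel domain $\mathcal Y\subset\mathbb R^D$ of positive measure, and a true score $E_*$. For a bounded function $E$, let
$$Z_E(x)=\int_{\mathcal Y}e^{E(x,y)/\tau}d\mu(y),\qquad p_E(y\mid x)=\frac{e^{E(x,y)/\tau}}{Z_E(x)}\quad(y\in\mathcal Y).$$
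The data law $P$ draws $x\sim P_x$ and $y\sim p_{E_*}(\cdot\mid x)$. Its second marginal $P_y$ has density $p(y)$, and $r=dP/d(P_x\otimes P_y)$. The true risk is $\mathcal L(E)=\mathbb E[-E(x,y)+\tau\log Z_E(x)]$. The excess risk is
$$\mathcal R(E)=\mathcal L(E)-\mathcal L(E_*)=\tau\,\mathbb E_x\mathrm{KL}\big(p_{E_*}(\cdot\mid x)\,\|\,p_E(\cdot\mid x)\big).\tag{1}$$

**GCL and NUCLR:** Given $n$ independent pairs and weights $\tilde q\in(0,\infty)^n$, the empirical risk of Wang et al. is
$$\hat{\mathcal L}(E;\tilde q)=\frac1n\sum_{i=1}^n\Big[-E(x_i,y_i)+\tau\log\sum_{j=1}^n\frac{e^{E(x_i,y_j)/\tau}}{\tilde q_j}\Big].$$
The weight $\tilde q_j$ stands for the popularity $\sum_ip_{E_*}(y_j\mid x_i)$. GCL takes $\tilde q$ constant. The two subproblems of NUCLR are the block minimizations of
$$\Phi(E,\zeta)=\hat{\mathcal L}(E;e^{\zeta/\tau})+\frac1n\sum_{j=1}^n\zeta_j.\tag{2}$$
For a class $\mathcal F$ of scores, a *NUCLR estimator* is any global minimizer $(\hat E,\hat\zeta)$ of (2) over $\mathcal F\times\mathbb R^n$, with weights $\tilde q=e^{\hat\zeta/\tau}$.

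## 3 DPM over an Unknown Domain

Popularities are needed because the domain cannot be sampled uniformly. We therefore use the following model.

**Assumption 1.** The learner knows $\tau$ and a finite class $\mathcal F$ of scores containing $E_*$, but it does not know $\mathcal Y$. From $n$ independent pairs it outputs positive weights $\tilde q$ and a Borel function $\hat E$ with $|\hat E|\le2$.

The learner may be randomized and computationally unbounded, and $\hat E$ need not belong to $\mathcal F$. We assess $\hat E$ by $\mathcal R(\hat E)$. We assess the weights by the generalization error
$$\mathcal G(\tilde q)=\min_{z\in\mathbb R}\ \max_{E\in\mathcal F}\ \big|\hat{\mathcal L}(E;\tilde q)-\mathcal L(E)-z\big|.$$
The constant $z$ removes the irrelevant scale of $\tilde q$. Comparison with the zero function shows that $\mathcal R(\hat E)\le6$ and $\mathcal G(\tilde q)\le4$.

### 3.1 A Critical Temperature

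Let $\alpha$ and $\beta$ be probability measures on anchors and items. The double centering of a bounded function $F$ is
$$F^{\alpha\beta}=F-\int F\,d\alpha-\int F\,d\beta+\iint F\,d\alpha\,d\beta .$$
Let $N_{\alpha\beta}(F)$ be the nuclear norm of the operator $L^2(\beta)\to L^2(\alpha)$ with kernel $F^{\alpha\beta}$. It is unchanged by adding $a\oplus b$ to $F$, and it is at most $1$ for every score (Lemma 3).

**Definition 1.** An instance is *$(\rho,\Gamma)$-saturated* if $N_{\alpha\beta}(E_*)\ge\rho$ for some probability measures $\alpha\le\Gamma P_x$ and $\beta\le\Gamma P_y$. Its *critical temperature* is defined by
$$\frac1{\tau_c}=\sup_{\Gamma<\infty}\ \sup_{\alpha\le\Gamma P_x,\ \beta\le\Gamma P_y}N_{\alpha\beta}(\log r).$$

The number $\tau_c$ depends only on $P$. Since $E_*-\tau\log r$ is additive, $\tau/\tau_c\le1$ is the supremum of the attainable values of $\rho$. Informally, $\rho$ is the part of the norm budget used by the interaction between $x$ and $y$. The parameter $\Gamma$ measures how rare the anchors and items that use it may be.

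Suppose an instance has items $z$ and data law $P$. An *extension* of it is an instance at the same temperature with items $y=(z,\omega)$, such that $(x,z)\sim P$ and $\omega$ is conditionally independent of $x$ given $z$. An extension adds coordinates that say nothing more about the anchor. It has the same density ratio and the same saturation.

**Theorem 1.** *Fix an instance whose true score has dimension $d$. Under Assumption 1, the following hold.*

*(i) Suppose $\tau=\tau_c$, and fix $M$ and $d'$. NUCLR estimators satisfy $\mathbb E\mathcal R\to0$ and $\mathbb E\mathcal G\to0$, uniformly over all extensions and all classes of at most $M$ scores of dimension $d'$ that contain the extension's true score.*

*(ii) Suppose $\tau<\tau_c$, and fix $\epsilon>0$. There is an $M$ such that, for every $n$, some class of at most $M$ scores of dimension $d+1$ has the following property. Every learner has*
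$$\mathbb E\mathcal R\ \ge\ \tau\,\kappa\Big(\frac1\tau-\frac1{\tau_c}\Big)-\epsilon$$
*on some extension whose true score is in the class. The same statement holds with $2\mathcal G$ in place of $\mathcal R$.*

**Remark 1.** Suppose the true embeddings of one modality satisfy $\langle u(x),e\rangle\ge g>0$ for a unit vector $e$. Lemma 3 then gives $\tau/\tau_c\le\sqrt{1-g^2}<1$. If a hyperplane separates the two modalities with positive margin, at least one of them satisfies this condition. A modality gap of this kind (cf. Liang et al., 2022) in the true encoders therefore implies case (ii).

### 3.2 Finite-Sample Minimax Analysis

From now on, $d\ge3$, $M\ge4$, $\Gamma\ge2$ and $\rho\in[0,1]$. Put
$$t=\sqrt{1-\rho^2},\qquad \varepsilon_n=\Gamma\sqrt{\frac{d\log M}{n}},$$
and define
$$\mathfrak R_n=\sup_{\mathcal F}\inf_{\text{learner}}\sup_{\text{instance}}\mathbb E\mathcal R(\hat E),\qquad \mathfrak G_n=\sup_{\mathcal F}\inf_{\text{learner}}\sup_{\text{instance}}\mathbb E\mathcal G(\tilde q).$$
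Here $\mathcal F$ ranges over classes of at most $M$ scores of dimension $d$, on ambient spaces of any dimension. Learners satisfy Assumption 1, and instances are $(\rho,\Gamma)$-saturated with $E_*\in\mathcal F$.

**Theorem 2.** *For all $n\ge1$,*
$$\mathfrak R_n\asymp\min\{1,\ 1-\rho^2+\varepsilon_n\},\qquad \mathfrak G_n\asymp\min\{1,\ 1-\rho^2+\varepsilon_n\}^{1/2}.$$
*Every NUCLR estimator attains both upper bounds. The lower bounds hold with domains of dimension $D\le C\log(2n)$.*

**Remark 2.** At $\rho=1$, with $d,M,\Gamma$ fixed, the minimax generalization error has order $n^{-1/4}$. Thus, even in the most favorable regime, the worst-case cost of learning popularities dominates the $n^{-1/2}$ terms in Theorem 1 of Wang et al. (2025).

**Remark 3.** The upper bounds use finiteness of $\mathcal F$ only in a union bound over functions that are Lipschitz in $E$. They therefore also hold for a class that is compact in the supremum norm and has a $1/n$-net of size $M$.

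### 3.3 The Exact Non-Diminishing Error

If $N_{\alpha\beta}(E_*)\ge\rho$, then the mean of the true anchor embedding under $\alpha$ has norm at most $t$. This suggests estimating $\alpha$ and moving that mean to the origin.

> **Algorithm 1: Recentered NUCLR** (input: $\Gamma$)
>
> 1. Compute a NUCLR estimator $\hat E=\langle\hat u,\hat v\rangle$.
> 2. Maximize $N_{\alpha\beta}(\hat E)$ over probability weights $\alpha$ on $x_1,\dots,x_n$ and $\beta$ on $y_1,\dots,y_n$, with every weight at most $2\Gamma/n$. Call a maximizer $(\hat\alpha,\hat\beta)$.
> 3. Output $\tilde E(x,y)=\big\langle\hat u(x)-\int\hat u\,d\hat\alpha,\ \hat v(y)\big\rangle$.

Step 2 is a concave maximization, by formula (4) below.

**Theorem 3.** *On every $(\rho,\Gamma)$-saturated instance whose true score belongs to a given class of at most $M$ scores of dimension $d$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R(\tilde E)\le\tau\kappa(t/\tau)+C\varepsilon_n.$$
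*Conversely, for every $\rho$ and $\epsilon>0$ there are $M$ and $\Gamma$ such that $\mathfrak R_n\ge\tau\kappa(t/\tau)-\epsilon$ for all $n$. Consequently,*
$$\sup_{M,\Gamma}\ \limsup_{n\to\infty}\ \mathfrak R_n=\tau\,\kappa\Big(\frac{\sqrt{1-\rho^2}}{\tau}\Big).$$

## 4 Comparison with GCL and NUCLR

**Proposition 1.** *Let $\epsilon>0$.*

*(i) In the setting of Theorem 3, every NUCLR estimator has $\mathbb E\mathcal R\le\tau\kappa(2t/\tau)+C\varepsilon_n$. For some $\Gamma$, there are a $(\rho,\Gamma)$-saturated instance and a well-specified class of two scores such that, on every sample, one minimizer of (2) has $\mathcal R\ge\tau\kappa(2t/\tau)-\epsilon$.*

*(ii) For some $\Gamma$, there are a $(1,\Gamma)$-saturated instance and a well-specified class of two scores on which the GCL minimizer has $\mathcal R\ge\tau\kappa(1/\tau)-\epsilon$ with probability tending to one.*

The table gives the limiting divergence $\mathcal R/\tau$ in nats, in the worst case over $M$ and $\Gamma$.

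| Method | Limiting divergence | $\tau=0.05,\ \rho=0.9$ | $\tau=0.05,\ \rho=1$ |
|---|---|---|---|
| GCL | at least $\kappa(1/\tau)$ | at least 35.3 | at least 35.3 |
| NUCLR, worst minimizer | $\kappa(2t/\tau)$ | 30.3 | 0 |
| Algorithm 1 (optimal) | $\kappa(t/\tau)$ | 13.6 | 0 |

The ratio of the last two rows tends to four as $\rho\uparrow1$.

## 5 Conclusion

In a well-specified DPM on an unknown domain, the non-diminishing error can be removed uniformly only at the critical temperature. The NUCLR objective has the optimal rates, and recentering gives the optimal limiting excess risk.

The upper bounds concern global minimizers, not the iterates of the stochastic algorithm. The lower bounds use worst-case classes and domains that depend on $n$, and they concern the DPM risk, not benchmark accuracy. The sharp dependence of the finite-sample term on $\tau$ remains open, as does the misspecified case.

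## A Lemmas

The proofs are organized as follows:

- Appendix A collects facts about $\kappa$, the risk and $N_{\alpha\beta}$.
- Appendix B proves the upper bounds in Theorems 2 and 3 and Proposition 1.
- Appendix C proves the corresponding lower bounds.
- Appendix D proves Theorem 1.

For $g:\mathbb Z_K\to\mathbb R$, let
$$H(g)=\log\Big(\frac1K\sum_je^{g(j)}\Big)-\frac1K\sum_jg(j).$$
For $f:\mathbb Z_K\to\{\pm1\}$, let $f_\ell=f(\cdot+\ell)$.

**Lemma 1.** *(i) If $|W|\le s$, then $\log\mathbb Ee^W-\mathbb EW\le\kappa(s)$. Moreover, $\sup_{K,f}H(-sf)=\kappa(s)$.*

*(ii) The function $s\mapsto\kappa(\sqrt s)$ is increasing, concave and $\frac12$-Lipschitz.*

*(iii) For every $g$, we have $\frac1K\sum_\ell H(g-sf_\ell)\ge H(-sf)$.*

*Proof.* (i) Let $s>0$ and $\mathbb EW=ms$. Convexity gives
$$\log\mathbb Ee^W-\mathbb EW\le\log(\cosh s+m\sinh s)-ms,$$
with equality if $W\in\{\pm s\}$. The right side is maximized at $m=1/s-\coth s\in(-1,1)$, where it equals $\kappa(s)$. Rational values of $m$ give the second claim.

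(ii) The classical expansions of $\coth$ and $\sinh$ give
$$\kappa(\sqrt s)=\sum_{k\ge1}\Big[\frac{2s}{s+\pi^2k^2}+\log\Big(1+\frac{s}{\pi^2k^2}\Big)\Big].$$
Each term is increasing and concave, and the derivatives at zero sum to $1/2$.

(iii) The function $H$ is convex and invariant under cyclic shifts and additive constants. Write the left side as $\frac1K\sum_\ell H(g(\cdot-\ell)-sf)$ and apply Jensen's inequality. ∎

**Lemma 2.** *The following hold for every instance, and also when $\mu|_{\mathcal Y}$ is replaced by any finite nonzero measure.*

*(i) $e^{-4/\tau}\le r\le e^{4/\tau}$.*

*(ii) If $|F|,|F'|\le20$, then $|\mathcal L(F)-\mathcal L(F')|\le C\|F-F'\|_{L^1(P_x\otimes P_y)}$.*

*(iii) For bounded $a,b$, we have $\mathcal R(E_*+a\oplus b)\le\tau\kappa(\|b\|_\infty/\tau)$.*

*Proof.* Normalize the base measure to have mass one, which changes $\mathcal L$ by a constant. Then $p_{E_*}(y\mid x)$ and $p(y)$ lie in $[e^{-2/\tau},e^{2/\tau}]$, proving (i).

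The derivative of $\mathcal L$ at $F$ in direction $g$ is $\iint g\,(p_F-p_{E_*})\,d\mu\,dP_x$. Both conditional densities are at most $Cp(y)$, which proves (ii).

Finally, $\mathcal R(E_*+a\oplus b)=\tau\mathbb E_x[\log\mathbb E_{y|x}e^{b/\tau}-\mathbb E_{y|x}b/\tau]$, so (iii) follows from Lemma 1(i). ∎

**Lemma 3.** *Let $E=\langle u,v\rangle$ and $E'$ be scores of dimension $d$. Let $\Sigma_\alpha=\mathrm{Cov}_\alpha(u)$ and $\Sigma_\beta=\mathrm{Cov}_\beta(v)$.*

*(i) We have $N_{\alpha\beta}(E)=\|\Sigma_\alpha^{1/2}\Sigma_\beta^{1/2}\|_*$, and*
$$\Big|\int u\,d\alpha\Big|^2\le1-N_{\alpha\beta}(E)^2\le1-\rho^2+2\big(\rho-N_{\alpha\beta}(E)\big)_+ .\tag{3}$$

*(ii) If $E-E'=a\oplus b+h$, then $|N_{\alpha\beta}(E)-N_{\alpha\beta}(E')|\le\sqrt{2d}\,\|h\|_{L^2(\alpha\otimes\beta)}$.*

*(iii) Let $\alpha_l$ and $\beta_l$ be empirical measures of $l$ independent draws from $\alpha$ and from $\beta$. The two samples may depend on each other. Then $\mathbb E|N_{\alpha_l\beta_l}(E)-N_{\alpha\beta}(E)|\le8\sqrt{d/l}$.*

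*Proof.* (i) The centered operator factors as $AB^*$, with $A^*A=\Sigma_\alpha$ and $B^*B=\Sigma_\beta$. Polar decomposition gives the formula. Hence
$$N_{\alpha\beta}(E)^2\le\operatorname{tr}\Sigma_\alpha\operatorname{tr}\Sigma_\beta\le1-\Big|\int u\,d\alpha\Big|^2.$$
The second inequality in (3) holds because $\rho+N_{\alpha\beta}(E)\le2$.

(ii) The difference of the centered operators has kernel $h^{\alpha\beta}$ and rank at most $2d$. Its Hilbert–Schmidt norm is at most $\|h\|_{L^2(\alpha\otimes\beta)}$, since double centering is an orthogonal projection.

(iii) Work in the range of $\Sigma=\Sigma_\alpha$, which almost surely contains the range of $\hat\Sigma=\Sigma_{\alpha_l}$. Let $(\lambda_i,e_i)$ and $(\hat\lambda_j,\hat e_j)$ be their eigenpairs. Then
$$\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_F^2=\sum_{i,j}\big(\lambda_i^{1/2}-\hat\lambda_j^{1/2}\big)^2\langle e_i,\hat e_j\rangle^2\le\sum_{i,j}\frac{(\lambda_i-\hat\lambda_j)^2}{\lambda_i}\langle e_i,\hat e_j\rangle^2=\|\Sigma^{-1/2}(\Sigma-\hat\Sigma)\|_F^2 .$$
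Let $z_i$ be the sampled embeddings minus their true mean. Then $|z_i|\le2$, $\mathbb E|\Sigma^{-1/2}z_i|^2\le d$, and
$$\hat\Sigma-\Sigma=\Big(\frac1l\sum_iz_iz_i^\top-\Sigma\Big)-\bar z\bar z^\top.$$
After multiplication by $\Sigma^{-1/2}$, each of the two terms has expected squared Frobenius norm at most $4d/l$. Thus $\mathbb E\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_F\le4\sqrt{d/l}$, and the same holds for $\beta$. Conclude by (i), the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$, and the fact that all the covariances have trace at most one. ∎

**Lemma 4.** *If $\rho'>\tau/\tau_c$, there are $\mathbb R^d$-valued maps $u^\circ,v^\circ$ with $|u^\circ|^2,|v^\circ|^2\le\rho'$ and bounded functions $a,b$ such that $\langle u^\circ,v^\circ\rangle=E_*+a\oplus b$ almost everywhere under $P_x\otimes P_y$.*

*Proof.* We use Alberti's (1983) formula: for positive semidefinite $\Sigma,\Sigma'$,
$$2\|\Sigma^{1/2}\Sigma'^{1/2}\|_*=\inf_{Q\succ0}\big[\operatorname{tr}(Q\Sigma)+\operatorname{tr}(Q^{-1}\Sigma')\big].\tag{4}$$

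Let $U,V$ be the compact supports of the laws of $u_*(x)$ and $v_*(y)$. Regard $\alpha,\beta$ as probability measures on $U,V$. Measures with bounded density relative to these laws are weakly dense. By continuity, $\|\Sigma_\alpha^{1/2}\Sigma_\beta^{1/2}\|_*\le\tau/\tau_c$ for all $\alpha,\beta$.

The function $\operatorname{tr}(Q\Sigma_\alpha)+\operatorname{tr}(Q^{-1}\Sigma_\beta)$ is continuous, convex in $Q$, and concave in $(\alpha,\beta)$. The latter pair ranges over a compact convex set. Sion's minimax theorem therefore gives a $Q$ with
$$\max_\alpha\operatorname{tr}(Q\Sigma_\alpha)+\max_\beta\operatorname{tr}(Q^{-1}\Sigma_\beta)<2\rho'.$$
A second application gives
$$\max_\alpha\operatorname{tr}(Q\Sigma_\alpha)=\max_\alpha\min_{o}\int|Q^{1/2}u-o|^2d\alpha(u)=\min_o\max_{u\in U}|Q^{1/2}u-o|^2.$$
Hence $Q^{1/2}U$ and $Q^{-1/2}V$ lie in balls whose radii have product less than $\rho'$. After rescaling $Q$, both radii are at most $\sqrt{\rho'}$. Let $o_1,o_2$ be the centers. Take $u^\circ=Q^{1/2}u_*-o_1$ where $u_*\in U$, and $v^\circ=Q^{-1/2}v_*-o_2$ where $v_*\in V$. Set both maps to zero elsewhere. ∎

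## B Proofs of the Upper Bounds

Since the errors are bounded, we may assume $\varepsilon_n\le1$, so that $n\ge16$. Normalize $\mu(\mathcal Y)=1$.

We write $\|\cdot\|$ for the norm of $L^2(P_x\otimes P_y)$. We identify a function $F$ with the array $F_{ij}=F(x_i,y_j)$, and we put $\langle F,F'\rangle_n=n^{-2}\sum_{i,j}F_{ij}F'_{ij}$, with norm $\|\cdot\|_n$. The double centering of an array under uniform weights is denoted by $F^\circ$. For $E\in\mathcal F$, let $h_E=(E-E_*)^{P_xP_y}$, so that $|h_E|\le8$.

### B.1 Concentration

Let $g$ be a function of at most four pairs, with $|g|\le C$. Let $\mathbb Eg$ be its mean on independent pairs, and let $V_ng$ be its average over all tuples of sample indices. Tuples with a repeated index change this average by at most $C/n$. Bernstein's inequality for U-statistics (Hoeffding, 1963, Section 5) then gives
$$|V_ng-\mathbb Eg|\le C\sqrt{s\,\mathbb Eg^2/n}+C(s+1)/n$$
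with probability at least $1-2e^{-s}$.

For each $E\in\mathcal F$, put $h=h_E$ and $k_E(x,y)=e^{E(x,y)/\tau}/p(y)-Z_E(x)$. We use five functions, in which primes distinguish independent pairs:
$$\begin{aligned}
g_1&=\tfrac14\big(h(x,y'')-h(x,y''')-h(x',y'')+h(x',y''')\big)^2, &\mathbb Eg_1&=\|h\|^2,\\
g_2&=h(x,y')^2+\textstyle\int h(x,\cdot)^2dP_y+\int h(\cdot,y')^2dP_x, &\mathbb Eg_2&=3\|h\|^2,\\
g_3&=r(x,y')h(x,y')-h(x,y), &\mathbb Eg_3&=0,\\
g_4&=-E(x,y)+\tau\log Z_E(x), &\mathbb Eg_4&=\mathcal L(E),\\
g_5&=k_E(x,y')\,k_E(x,y''), &\mathbb Eg_5&=0.
\end{aligned}$$
The first three have second moments at most $C\|h\|^2$. Also $V_ng_1=\|h^\circ\|_n^2$.

A union bound and integration of the tail give a random variable $\Xi\ge n^{-1/2}$, with $\mathbb E\Xi^2\le C\log M/n$, such that
$$|V_ng-\mathbb Eg|\le\Xi\sqrt{\mathbb Eg^2}+\Xi^2\tag{5}$$
for all these functions and all $E\in\mathcal F$.

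Let $\bar r_{i\cdot}$ and $\bar r_{\cdot j}$ be the row and column averages of the array $r$. Given $x_i$, the off-diagonal entries of row $i$ are independent, bounded and have mean one. The same holds for columns. We may therefore enlarge $\Xi$, keeping its moment bound, so that
$$\frac1n\sum_i(\bar r_{i\cdot}-1)^2+\frac1n\sum_j(\bar r_{\cdot j}-1)^2\le\Xi^2.\tag{6}$$
Put $\Delta=\Gamma\sqrt d\,\Xi$. Then $\mathbb E\Delta\le C\varepsilon_n$.

### B.2 Estimating the Score up to Additive Terms

Call an array *balanced* if all its row and column averages equal one. For fixed $E$, the first-order condition for the convex function $\Phi(E,\cdot)$ says that
$$R^E_{ij}=\frac{n\,e^{(E_{ij}-\zeta_j)/\tau}}{\sum_le^{(E_{il}-\zeta_l)/\tau}}$$
is balanced. Every positive square matrix has a unique balanced diagonal scaling (Sinkhorn, 1964). Thus a minimizer exists, $R^E$ is well defined, and
$$\min_\zeta\Phi(E,\zeta)=\tau\log n-\frac\tau n\sum_i\log R^E_{ii}.\tag{7}$$
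The ratio of $R^E_{ij}R^E_{i'j'}$ to $R^E_{ij'}R^E_{i'j}$ lies in $[e^{-4/\tau},e^{4/\tau}]$. Averaging both products over $i',j'$ shows that $R^E_{ij}$ lies in the same interval.

**Lemma 5.** *If $R^E=r\exp(G+\varphi\oplus\psi)$ entrywise, then $\|\varphi\oplus\psi\|_n\le C(\|G\|_n+\Xi)$.*

*Proof.* We may assume $\sum_j\psi_j=0$. Then $\|\varphi\oplus\psi\|_n^2=\frac1n\sum_i\varphi_i^2+\frac1n\sum_j\psi_j^2$. Let $W=G+\varphi\oplus\psi$. The entrywise bounds on $R^E$ and $r$, balance of $R^E$, and (6) give
$$c\|W\|_n^2\le\langle R^E-r,W\rangle_n\le C\|W\|_n\|G\|_n+\Xi\,\|\varphi\oplus\psi\|_n .$$
Since $\|\varphi\oplus\psi\|_n\le\|W\|_n+\|G\|_n$, it follows that $\|W\|_n\le C(\|G\|_n+\Xi)$. ∎

Write $R^*=R^{E_*}$. Taking $G=0$ gives $\|R^*-r\|_n\le C\Xi$.

Now let $\hat E$ be a NUCLR estimator. Put $h=h_{\hat E}$ and $W=\log(R^{\hat E}/R^*)$, so that $\tau W=h+\varphi\oplus\psi$ for some vectors $\varphi,\psi$. Balance gives
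$$\langle R^*,\varphi\oplus\psi\rangle_n=\frac1n\sum_i(\varphi_i+\psi_i),\qquad\langle R^*,e^W-1\rangle_n=0.$$
By (7) and optimality of $\hat E$,
$$0\ge-\frac\tau n\sum_iW_{ii}=\tau\langle R^*,e^W-1-W\rangle_n+\langle R^*-r,h\rangle_n+V_ng_3 .$$

Since $|W|\le8/\tau$, the first term on the right is at least $c\|W\|_n^2$, and hence at least $c\|h^\circ\|_n^2$. Applying (5) to $g_2$ gives $\|h\|_n\le C(\|h\|+\Xi)$. Applying it to $g_1$ and $g_3$ then gives $c\|h\|^2\le C\Xi\|h\|+C\Xi^2$. Therefore
$$\|h\|\le C\Xi,\qquad \|h\|_n^2\le V_ng_2\le C\Xi^2.\tag{8}$$

### B.3 Excess Risk of NUCLR

Let $\alpha,\beta$ witness saturation, and put $m_*=\int u_*\,d\alpha$ and $\hat m=\int\hat u\,d\alpha$. Lemma 3(ii) and (8) give $N_{\alpha\beta}(\hat E)\ge\rho-C\Delta$. By (3),
$$|m_*|\le t,\qquad|\hat m|^2\le t^2+C\Delta.$$

Subtract from $\hat E-E_*=a\oplus b+h$ its average over $x\sim\alpha$. This gives
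$$\hat E=E_*+a_0\oplus b_0+g,\qquad b_0=\langle\hat m,\hat v\rangle-\langle m_*,v_*\rangle,\qquad g=h-\int h\,d\alpha.\tag{9}$$
Here $|b_0|\le2\min\{1,\sqrt{t^2+C\Delta}\}$ and $|g|\le16$. Since $(\int h\,d\alpha)^2\le\Gamma\int h^2dP_x$, (8) also gives $\|g\|+\|g\|_n\le C\Delta$.

Lemmas 1(ii) and 2 now yield
$$\mathcal R(\hat E)\le\tau\kappa\Big(\frac{2\sqrt{t^2+C\Delta}}\tau\Big)+C\Delta\le\tau\kappa(2t/\tau)+C\Delta .$$
Taking expectations proves the upper bound in Proposition 1(i). Since $\kappa(s)\le s^2/2$, it also proves the upper bound on $\mathfrak R_n$ in Theorem 2.

### B.4 Generalization Error of NUCLR

Put $q^0_j=np(y_j)$ and $\psi_j=\log(q^0_j/\tilde q_j)$. Scale $\tilde q$ so that $\sum_j\psi_j=0$. By (9),
$$R^{\hat E}=r\exp\big((b_0+g)/\tau+\varphi\oplus\psi\big)$$
for some $\varphi$. The array $\varphi\oplus\psi$ is bounded by $C$, so $|\psi_j|\le C$. For every $E\in\mathcal F$, Lemma 5 therefore gives
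$$|\hat{\mathcal L}(E;\tilde q)-\hat{\mathcal L}(E;q^0)|\le\frac Cn\sum_j|\psi_j|\le C\big(t+\sqrt\Delta+\Delta\big).$$

Next, the Cauchy–Schwarz inequality gives
$$|\hat{\mathcal L}(E;q^0)-V_ng_4|\le\frac Cn\sum_i\Big|\frac1n\sum_jk_E(x_i,y_j)\Big|\le C\sqrt{V_ng_5}.$$
By (5), both $V_ng_5$ and $|V_ng_4-\mathcal L(E)|$ are at most $C(\Xi+\Xi^2)$, uniformly in $E$. Hence $\mathbb E\mathcal G\le C(t+\sqrt{\varepsilon_n})$, which is the upper bound on $\mathfrak G_n$.

### B.5 Excess Risk after Recentering

Continue the sample to an infinite sequence. Mark each $x_i$ with probability $\Gamma^{-1}(d\alpha/dP_x)(x_i)$, and mark the $y_i$ in the same way using $\beta$. Put $l=\lceil n/(2\Gamma)\rceil$. The first $l$ marked anchors are independent draws from $\alpha$, and likewise for the items. Let $\alpha_l,\beta_l$ be their empirical measures.

By Chebyshev's inequality, all these points occur among the first $n$ pairs with probability at least $1-8\Gamma/n$. On that event, $(\alpha_l,\beta_l)$ is feasible in Algorithm 1.

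For every feasible pair $(\alpha',\beta')$, Lemma 3(ii) and (8) give
$$|N_{\alpha'\beta'}(\hat E)-N_{\alpha'\beta'}(E_*)|\le2\Gamma\sqrt{2d}\,\|h\|_n\le C\Delta.$$
Thus $N_{\hat\alpha\hat\beta}(E_*)\ge N_{\alpha_l\beta_l}(E_*)-C\Delta$ on the event above. Lemma 3(iii) yields $\mathbb E(\rho-N_{\hat\alpha\hat\beta}(E_*))_+\le C\varepsilon_n$. By (3), the vector $\tilde m=\int u_*\,d\hat\alpha$ satisfies
$$\mathbb E|\tilde m|^2\le t^2+C\varepsilon_n.$$

Since $\tilde E=\hat E-\int\hat E\,d\hat\alpha$, we have
$$\tilde E(x,y)=E_*(x,y)+\tilde a(x)-\langle\tilde m,v_*(y)\rangle+\tilde g(x,y),\qquad\tilde g=h-\int h\,d\hat\alpha.$$
Here $|\tilde g|\le16$ and $\|\tilde g\|\le\|h\|+(2\Gamma V_ng_2)^{1/2}\le C\Delta$. Lemma 2 gives $\mathcal R(\tilde E)\le\tau\kappa(|\tilde m|/\tau)+C\Delta$. Taking expectations and using Lemma 1(ii) proves the upper bound in Theorem 3. ∎

## C Proofs of the Lower Bounds

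### C.1 Hiding a Base Measure in the Domain

A *weighted instance* on a bounded set $\mathcal Z$ replaces $\mu$ by a measure $m\,d\mu$, where $m$ is bounded and positive. Rescaling $m$ changes neither the data law nor the errors, so we may assume $m\le1$.

Finite item sets with positive masses are included. Represent the items by disjoint unit intervals on which $m$ and the scores are constant. The position within an interval is independent noise. By Jensen's inequality, averaging an output over each interval does not increase its risk.

**Lemma 6.** *Consider a finite family of weighted instances on $\mathcal Z$, with scores in $\mathcal F$. Suppose every learner has $\mathbb E\mathcal R\ge A$ on average over the family. Append $1+D_0$ coordinates that the scores ignore, and put $B=2^{D_0}$. Then every learner has*
$$\mathbb E\mathcal R\ge A-C\big(n^2/B+B^{-1/2}\big)$$
*on some ordinary instance that has the score of a family member and is an extension of it. The same holds for $\mathcal G$.*

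*Proof.* Split $[0,1)^{D_0}$ into $B$ equal cubes, and let $[\omega']$ denote the cube containing $\omega'$. Choose a family member uniformly, with weight function $m$. Independently assign a uniform phase $\phi\in[0,1)$ to each cube. Let
$$\mathcal Y=\big\{(z,\omega,\omega')\in\mathcal Z\times[0,1)^{1+D_0}:\ (\omega-\phi_{[\omega']})\bmod1<m(z)\big\}.$$
The fiber over $z$ has measure $m(z)$, divided equally among the cubes. The resulting instance is therefore an extension of the chosen member, and the two have the same risks on $\mathcal F$.

The sampled $\omega'_i$ are independent and uniform. With probability at least $1-n^2/(2B)$, they lie in distinct cubes. In that case, after averaging over the phases, the $\omega_i$ are also independent uniform noise. Hence the joint law of the member and the sample is within $n^2/(2B)$, in total variation, of the law obtained by appending independent uniform noise to a weighted sample.

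Given a learner for ordinary instances, define a weighted learner as follows. It appends such noise, runs the given learner, and keeps its weights. It outputs the average $\bar E(x,z)$ of $\hat E$ over $[0,1)^{1+D_0}$. Since $\mathcal G\le4$, the claim for $\mathcal G$ follows.

For the excess risk, let $\bar E_\phi(x,z)$ be the average of $\hat E$ over the actual fiber. By Jensen's inequality, the excess risk of $\hat E$ is at least the weighted excess risk of $\bar E_\phi$.

Condition on the member, the sample and the learner's randomness. The likelihood involves only the phases of visited cubes, so the other phases remain independent and uniform. For fixed $(x,z)$, the quantity $\bar E_\phi(x,z)$ is an average of $B$ terms bounded by $2$, each depending on one phase. Its mean under uniform phases is $\bar E(x,z)$. Therefore
$$\mathbb E|\bar E_\phi(x,z)-\bar E(x,z)|\le4n/B+2B^{-1/2}.$$
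Lemma 2(ii), the total variation bound and $\mathcal R(\bar E)\le6$ finish the proof. ∎

### C.2 Reduction to Testing

Our finite constructions have two kinds of items. *Core items* establish saturation, and *probes* carry the unknown popularities.

**Lemma 7.** *Consider a finite family of weighted instances with a common anchor law, divided equally between labels $\sigma=\pm1$. There are two probes $j=\pm1$, with masses $e^{\sigma j\gamma/\tau}$, where $0<\gamma\le1$. The core items have a common total mass $w$. Let $E^+$ equal $j$ on probe $j$ and zero on the core, and suppose $\pm E^+\in\mathcal F$. Assume that:*

1. *In every member, the core has probability at most $1/2$ and the probes have equal marginal probabilities.*
2. *The log-odds $o(x)$ of probe $+1$ against probe $-1$, given $x$, are the same in all members.*
3. *The averages of the $n$-sample laws for the two labels have total variation distance at most $1/2$.*

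*Then every learner has $\mathbb E\mathcal R\ge c\gamma^2$ and $\mathbb E\mathcal G\ge c\gamma$ on average over the family.*

*Proof.* By condition 3, every real statistic $T$ satisfies $\Pr(\sigma T\ge0)\ge1/4$. Condition 1 and Lemma 2(i) give $\Pr(\text{probe}\mid x)\ge c$. Condition 1 also gives $w\le2e^{3/\tau}$.

Under $p_{\hat E}$, the log-odds of the probes are $(\hat E(x,1)-\hat E(x,-1)+2\sigma\gamma)/\tau$. Define the statistic
$$T=\mathbb E_x\big[\hat E(x,1)-\hat E(x,-1)-\tau o(x)\big].$$
For Bernoulli laws with log-odds bounded by $C$, the KL divergence is at least $c$ times the squared difference of the log-odds. The chain rule in (1) and Jensen's inequality give $\mathcal R(\hat E)\ge c(T+2\sigma\gamma)^2$. This is at least $c\gamma^2$ when $\sigma T\ge0$.

For the second claim, $\mathbb EE^+=0$ gives
$$\mathcal L(E^+)-\mathcal L(-E^+)=\sigma\vartheta,\qquad\vartheta=\tau\log\frac{w+2\cosh((1+\gamma)/\tau)}{w+2\cosh((1-\gamma)/\tau)}\ge c\gamma .$$
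Let $T'=\hat{\mathcal L}(-E^+;\tilde q)-\hat{\mathcal L}(E^+;\tilde q)$. Then $2\mathcal G\ge|T'+\sigma\vartheta|$, which is at least $\vartheta$ when $\sigma T'\ge0$. ∎

### C.3 The Non-Diminishing Term

Let the anchor be a uniform sign $\xi$. There are two core items $\eta=\pm1$, each of mass $w/2$, and $K$ probes $j\in\mathbb Z_K$. For $f:\mathbb Z_K\to\{\pm1\}$, give probe $j$ the mass $e^{-tf(j)/\tau}$, and define the true score $E_f$ by
$$u(\xi)=(t,\rho\xi),\qquad v(\eta)=(0,\eta),\qquad v(j)=(f(j),0).\tag{10}$$

Given $\xi$, each probe has unnormalized probability $1$, and core item $\eta$ has unnormalized probability $(w/2)e^{\rho\xi\eta/\tau}$. The data law therefore does not depend on $f$.

Choose $w$ so that the core has conditional probability $1/\Gamma$. Take $\alpha=P_x$ and let $\beta$ be uniform on the core. Then $N_{\alpha\beta}(E_f)=\rho$, so the instance is $(\rho,\Gamma)$-saturated.

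First take two probes, labeled $j=\pm1$, and $f(j)=-\sigma j$. If $t>0$, Lemma 7 applies with $\gamma=t$ to a class of four scores. It gives
$$\mathbb E\mathcal R\ge ct^2,\qquad\mathbb E\mathcal G\ge ct.\tag{11}$$

For the exact constant, take the family of all shifts $f_\ell$ of one function $f$. In member $\ell$, the chain rule gives
$$\mathcal R(\hat E)\ge(1-1/\Gamma)\,\tau\,\mathbb E_xH\big((\hat E(x,\cdot)-tf_\ell)/\tau\big),$$
where $\hat E(x,\cdot)$ is restricted to the probes. The law of $\hat E$ does not depend on $\ell$. By Lemma 1(iii), the average excess risk is at least $(1-1/\Gamma)\tau H(-tf/\tau)$.

Choose $K$ and $f$ by Lemma 1(i), take $\Gamma$ large, and apply Lemma 6 with $B$ large. This proves the lower bound in Theorem 3. ∎

### C.4 The Rate at the Critical Temperature

The next construction has two groups of anchors whose mean embeddings differ by $\delta$. One group saturates the norm constraint and must be centered at the origin. The only evidence for which group this is lies in an interaction of nuclear norm $\delta^2$, spread over $d-2$ directions.

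**Construction.** Put $k=d-2$ and $J=\lfloor M/2\rfloor-1$. For $\delta>0$ with $\delta^2\le\min\{1,\tau\}$, set
$$\theta=\frac{\delta^2}{k\tau},\qquad\lambda=\tau k\log\cosh\theta .$$
Then $k\theta^2\le1$ and $0\le\lambda\le\delta^4/(2k\tau)\le\delta/2$.

An anchor $x=(s,\xi_0,\xi_1,\dots,\xi_J)$ has independent components. The variable $s$ takes each of the values $\pm1$ with probability $1/\Gamma$, and is $0$ otherwise. The sign $\xi_0$ and the vectors $\xi_1,\dots,\xi_J\in\{\pm1\}^k$ are uniform.

Family members are indexed by $\sigma=\pm1$ and $\ell\in\{1,\dots,J\}$. The core items $(\eta_0,\eta)\in\{\pm1\}^{1+k}$ have equal masses, with total $w$. The probes $j=\pm1$ have masses $e^{\sigma j\delta/(4\tau)}$. The true encoders are
$$\begin{aligned}
u(x)&=\Big(\frac{(s-\sigma)\delta}2,\ \sqrt{1-\delta^2}\,\xi_0,\ \mathbf 1\{s=\sigma\}\frac{\delta}{\sqrt k}\,\xi_\ell\Big),\\
v(\eta_0,\eta)&=\Big(0,\ \sqrt{1-\delta^2}\,\eta_0,\ \frac\delta{\sqrt k}\,\eta\Big),\\
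v(j)&=\Big(\frac j2+\frac{\sigma\lambda}\delta,\ 0,\ 0\Big).
\end{aligned}$$
All these vectors lie in the unit ball of $\mathbb R^d$. Together with $\pm E^+$, the class has $2J+2\le M$ scores.

**The data laws.** Let $A_\sigma$ be the event that $s=\sigma$ and the item is in the core. Define
$$\Lambda_{\sigma\ell}=\prod_{i=1}^k(1+\xi_{\ell i}\eta_i\tanh\theta)\ \text{ on }A_\sigma,\qquad\Lambda_{\sigma\ell}=1\ \text{ elsewhere}.$$
On $A_\sigma$ we have $e^{\theta\langle\xi_\ell,\eta\rangle}=e^{\lambda/\tau}\Lambda_{\sigma\ell}$. The score of probe $j$ is $(s-\sigma)j\delta/4+(s\sigma-1)\lambda/2$.

Multiply all unnormalized conditional probabilities by $e^{(1-s\sigma)\lambda/(2\tau)}$, and use the identity
$$\mathbf 1\{s=\sigma\}+\frac{1-s\sigma}2=\frac{1+|s|}2.$$
The conditional law of the item is then proportional to
$$\begin{cases}
e^{sj\delta/(4\tau)}&\text{on probe }j,\\[2pt]
w\,2^{-k-1}\exp\Big(\dfrac{(1-\delta^2)\xi_0\eta_0}\tau+\dfrac{(1+|s|)\lambda}{2\tau}\Big)\Lambda_{\sigma\ell}&\text{on core item }(\eta_0,\eta).
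\end{cases}\tag{12}$$

Let $P_0$ be the data law obtained by replacing $\Lambda_{\sigma\ell}$ with $1$ in (12). Since $\Lambda_{\sigma\ell}$ averages to one over $\eta$, the normalizers agree. Thus $dP_{\sigma\ell}=\Lambda_{\sigma\ell}\,dP_0$.

Under $P_0$, the vectors $\xi_1,\dots,\xi_J$ are independent of all other variables, and $\Lambda_{\sigma\ell}$ also averages to one over $\xi_\ell$. So every member has the item marginal of $P_0$. By symmetry, this marginal is uniform within the core and gives equal probabilities to the probes.

Choose $w$ so that the core has probability $1/\Gamma$. Conditions 1 and 2 of Lemma 7 then hold, with $\gamma=\delta/4$ and $o(x)=s\delta/(2\tau)$.

**Saturation.** Let $\alpha=P_x(\cdot\mid s=\sigma)$, and let $\beta$ be uniform on the core. Then $\alpha\le\Gamma P_x$, $\beta\le\Gamma P_y$, and
$$\Sigma_\alpha=\Sigma_\beta=\operatorname{diag}\big(0,\ 1-\delta^2,\ (\delta^2/k)I_k\big).$$
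Hence $N_{\alpha\beta}(E_*)=1$. Every member is $(\rho,\Gamma)$-saturated for all $\rho\le1$.

**Indistinguishability.** We use the standard second-moment method. Lemma 2(i) gives $P_0(A_\sigma)=P_{\sigma\ell}(A_\sigma)\le e^{4/\tau}\Gamma^{-2}$. For $\ell\ne\ell'$, averaging over $\xi_\ell$ gives $\mathbb E_0\Lambda_{\sigma\ell}\Lambda_{\sigma\ell'}=1$. Since $k\theta^2\le1$,
$$\mathbb E_0\Lambda_{\sigma\ell}^2=1+P_0(A_\sigma)\big[(1+\tanh^2\theta)^k-1\big]\le1+\frac{C\delta^4}{\Gamma^2k}.$$
Consequently,
$$\chi^2\Big(\frac1J\sum_\ell P_{\sigma\ell}^{\otimes n}\ \Big\|\ P_0^{\otimes n}\Big)\le\frac1J\Big[\exp\Big(\frac{Cn\delta^4}{\Gamma^2k}\Big)-1\Big].$$

Take $\delta^2=c_0\min\{1,\varepsilon_n\}$. We have $k\ge d/3$ and $\log(1+J/4)\ge c\log M$. For a small enough $c_0=c_0(\tau)$, the divergence above is therefore at most $1/4$. Each mixture is then within $1/4$ of $P_0^{\otimes n}$ in total variation, which verifies condition 3. Lemma 7 gives
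$$\mathbb E\mathcal R\ge c\min\{1,\varepsilon_n\},\qquad\mathbb E\mathcal G\ge c\min\{1,\varepsilon_n\}^{1/2}.\tag{13}$$

**Completing the proof of Theorem 2.** Use (11) if $t^2\ge\min\{1,\varepsilon_n\}$, and (13) otherwise. The resulting bounds have the claimed order and are at least $cn^{-1/2}$. Lemma 6, with $B$ a power of two of order $Cn^3$, transfers them to ordinary instances with the loss of at most a factor of two. The domains have dimension $2+\log_2B\le C\log(2n)$. ∎

### C.5 The Examples in Proposition 1

Here no hiding is needed. Represent each item by an interval whose length is its mass.

(i) Use (10) with the class $\{E_f,E_{-f}\}$. The two scores differ by a function of the item, which can be absorbed into $\zeta$ without changing (2). Both are therefore minimizers on every sample. The chain rule gives
$$\mathcal R(E_{-f})\ge(1-1/\Gamma)\,\tau H(-2tf/\tau).$$
Choose $f$ by Lemma 1(i) and take $\Gamma$ large.

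(ii) Keep the item encoder in (10), with a nonconstant $f$. Give the probes masses $e^{-f(j)/\tau}$, and give each core item mass $\nu/2$. Let the anchor embedding be $(1,0)$ with probability $1-\nu$, and $(0,\pm1)$ with probability $\nu/2$ each. For $0<\nu<1$, the rare anchors and the core witness $(1,\Gamma)$-saturation for some finite $\Gamma$.

Take $\mathcal F=\{E_*,0\}$. By the law of large numbers, GCL with $\tilde q_j=n$ converges to
$$-\mathbb EE+\tau\,\mathbb E_x\log\int e^{E/\tau}dP_y.$$
This limit is zero for the zero score. For $E_*$, it tends to $\tau H(f/\tau)>0$ as $\nu\to0$. Thus, for small $\nu$, GCL selects the zero score with probability tending to one. Finally, $\mathcal R(0)\to\tau H(-f/\tau)$ as $\nu\to0$, and Lemma 1(i) completes the proof. ∎

## D Proof of Theorem 1

(i) Suppose $\tau=\tau_c$. For every $\rho<1$, there is a finite $\Gamma$ such that the instance and all its extensions are $(\rho,\Gamma)$-saturated. NUCLR estimators do not depend on $\rho$ or $\Gamma$. Apply the upper bounds of Theorem 2, let $n\to\infty$, and then let $\rho\uparrow1$.

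(ii) Let $\mathcal Z$ be the domain of the instance, and fix $\rho'\in(\tau/\tau_c,1)$. Take $u^\circ,v^\circ,a,b$ from Lemma 4, and put $s=1-\rho'$. For $f:\mathbb Z_K\to\{\pm1\}$ and $\ell\in\mathbb Z_K$, define a weighted instance on $\mathcal Z\times\mathbb Z_K$ by
$$E_\ell(x,(z,j))=\big\langle(u^\circ(x),\sqrt s),\ (v^\circ(z),\sqrt s\,f_\ell(j))\big\rangle,\qquad m_\ell(z,j)\propto e^{-(b(z)+sf_\ell(j))/\tau}.$$
These are scores of dimension $d+1$.

The product $e^{E_\ell/\tau}m_\ell$ equals $e^{E_*/\tau}$ times a function of $x$. In every member, therefore, $(x,z)\sim P$ and $j$ is independent and uniform. Conditioning on $z$ in the chain rule shows that the excess risk in member $\ell$ is at least
$$\tau\,\mathbb E_{x,z}H\big((\hat E(x,(z,\cdot))-sf_\ell)/\tau\big).$$
The law of $\hat E$ does not depend on $\ell$. By Lemma 1(iii), the average excess risk is at least $\tau H(-sf/\tau)$.

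Choose $\rho'$, $K$ and $f$ so that this exceeds $\tau\kappa(1/\tau-1/\tau_c)-\epsilon/2$, and put $M=K$. These choices do not depend on $n$. Lemma 6, with $B$ large, gives the required extension.

Finally, any weights $\tilde q$ define a learner that minimizes $\hat{\mathcal L}(\cdot;\tilde q)$ over $\mathcal F$. Its excess risk is at most $2\mathcal G(\tilde q)$, which proves the last assertion. ∎
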